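\documentclass[12pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Combinatorial Data Fusion on Gomory-Hu Trees:\\
A Short and Tight Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In \textit{combinatorial data fusion}, the vertices of a weighted graph must be
colored so that none of $b$ \textit{forbidden sets} is monochromatic, and the weight
of edges between different colors is minimum.
Darling, Harris, Phulara and Proos proposed to run greedy set cover on a Gomory-Hu
cut tree. They proved that this is exact for $b=1$ and loses at most a factor $b$ in
general. Assuming the Unique Games Conjecture and $\mathbf{P}\neq\mathbf{NP}$, they
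also proved that no constant bounds the ratio of tree cost to graph cost for an
optimum coloring.
We derive all three statements directly from the definition of a cut tree.
One short argument gives the first two. For the third, a weighted complete bipartite
graph replaces the hardness reduction. This removes both complexity assumptions,
and shows that the factor $b$ is best possible for the algorithm.
We also give a condensed form of the known proof that some optimum coloring uses $t$
colors with $t^2-t\leq 2b$.
\end{abstract}

\section{Data fusion context}

\subsection{Labelling under conflicting evidence}
Suppose one data source reports, with varying confidence, that certain pairs of
objects share a label. A second source lists $b$ groups of objects, none of which can
be labelled uniformly. When the two disagree, we wish to satisfy the second
while overruling as little of the first as possible.

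Darling, Harris, Phulara \& Proos \cite{dhpp} call this task
\textbf{combinatorial data fusion}. Their method replaces the graph of pairwise
evidence by a Gomory-Hu tree, and deletes tree edges greedily until every group is
broken up.

\subsection{What is proved, and what is simplified}
We take the main result of \cite{dhpp} to be its analysis of this method, which is
spread there over three propositions. Theorem \ref{t:main} below implies all three.
Table \ref{t:compare} compares the proofs. Ours use no outside result apart from the
existence of Gomory-Hu trees.

The largest saving is in the negative result, which becomes an unconditional
calculation on one explicit family of graphs. The same calculation determines the
worst-case approximation ratio of the algorithm for each $b$, which was left unsettled
in \cite[Section 7.1]{dhpp}.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|p{3.2cm}|p{5.1cm}|p{3.9cm}|}
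\hline
Statement in \cite{dhpp} & Proof there & Proof here \\
\hline
Factor $b$ \newline (Section 7.1) &
Greedy charging &
The same charging \\
\hline
Exact for $b=1$ \newline (Section 6.3) &
A lemma that optima have two components, then a comparison with all 2-colorings &
No separate argument: put $b=1$ in the general bound \\
\hline
No constant factor \newline (Section 6.4) &
Unique Games Conjecture, $\mathbf{P}\neq\mathbf{NP}$, hardness of multicut,
2-approximation on trees &
A weighted $K_{b+1,b+2}$, with no complexity assumption \\
\hline
\end{tabular}
\caption{Ingredients of the two analyses.} \label{t:compare}
\end{table}

The only statement of \cite{dhpp} headed ``Theorem'' is its Theorem 4.2, a bound on the
number of colors which is attributed there to Pike et al. We prove this too, at full
strength, in Section \ref{s:colors}. For that bound we only shorten the known
argument, and do not claim an essentially simpler one.

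\section{Problem statement}

\subsection{Proper colorings and their cost}
An instance $(V,E,w,\mathcal{F})$ has two parts:
\begin{enumerate}
\item
A finite connected graph $G=(V,E)$ with weights $w:E\to(0,\infty)$.
\item
A family $\mathcal{F}$ of $b\geq 1$ \textbf{forbidden sets} $F\subseteq V$, each
with $|F|\geq 2$.
\end{enumerate}
A coloring $\chi:V\to\mathbb{N}$ is \textbf{proper} if it is constant on no forbidden
set. Its \textbf{cost} $C_G(\chi)$ is the total weight of the edges whose ends differ
in color. Let $\OPT$ be the least cost of a proper coloring, and call a proper coloring
of that cost \textbf{optimum}.

In \cite{dhpp} it is also required that no forbidden set contains another, and that
no edge of $G$ is a forbidden set. Our upper bounds do not need these conditions, and
our examples satisfy them.

\subsection{Relation to multicut}
An instance whose forbidden sets are all pairs is a \textbf{multicut} instance.
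The general problem is also known as Steiner multicut; see Klein, Plotkin, Rao \&
Tardos \cite{kprt}.

\section{How many colors an optimum needs} \label{s:colors}

The following is \cite[Theorem 4.2]{dhpp}. Later sections do not depend on it.

\begin{proposition} \label{p:colors}
Every instance with $b$ forbidden sets has an optimum coloring whose number $t$ of
colors satisfies $t^2-t\leq 2b$.
\end{proposition}

\textbf{Remark: } Merging two colors is the idea of the proof in \cite{dhpp}, and
Kratsch \& Wahlstr\"om \cite[Section 7.1]{kw} use it for multicut. It goes back to the
textbook proof that a graph of chromatic number $t$ has at least $\binom{t}{2}$ edges
\cite[Section 5.2]{die}. Our only change is to count the images $\chi(F)$, which
avoids choosing a forbidden set for each pair of colors and checking that the choices
are distinct.

\begin{proof}
Take an optimum coloring $\chi$ with fewest colors. Merging two of its colors $i,j$
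cannot raise the cost, so it must make some forbidden set $F$ monochromatic; since $\chi$
is proper, $\chi(F)=\{i,j\}$. Thus all $\binom{t}{2}$ pairs of colors occur among
the $b$ sets $\chi(F)$.
\end{proof}

\section{Greedy splitting of a Gomory-Hu tree}

\subsection{Cut trees}
For $S\subseteq V$, let $d(S)$ be the total weight of the edges of $G$ with exactly one
end in $S$, and write $d(v):=d(\{v\})$. The definition below is that of Schrijver
\cite[Section 15.4]{sch}, to which \cite{dhpp} refers\footnote{
Section 6.1 of \cite{dhpp} recalls only the weaker property that the tree records the
\emph{values} of minimum cuts. The full definition is used from Section 6.2 there
onwards, and it is needed. Let $G$ be the unit-weight path $u,c,v$, with $V$ as the only
forbidden set. The unit-weight path $c,u,v$ records every minimum cut value correctly.
Yet deleting its edge $\{c,u\}$ gives a coloring of cost 2 in $G$, whereas $\OPT=1$.}.

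\begin{definition}
Let $T=(V,E_T)$ be a tree, not necessarily a subgraph of $G$. For $e\in E_T$, let $S_e$
be the vertex set of either component of $T-e$, and put $\omega_T(e):=d(S_e)$.
Then $T$ is a \textbf{Gomory-Hu tree}, or \textbf{cut tree}, for $G$ if, for every
$e\in E_T$,
\begin{equation} \label{e:gh}
\omega_T(e)\leq d(S)\quad\text{whenever $S\subseteq V$ contains exactly one end of $e$.}
\end{equation}
\end{definition}

Gomory \& Hu \cite{gh} proved that such a tree always exists.
The \textbf{tree cost} $C_T(\chi)$ of a coloring is the total $\omega_T$-weight of the
tree edges whose ends differ in color.

\subsection{The algorithm} \label{s:alg}
Here is the procedure of \cite[Section 7.1]{dhpp}. We allow arbitrary tie-breaking and
arbitrary mergers, so every variant described there is covered.
\begin{enumerate}
\item
\textbf{Setup: } Take any Gomory-Hu tree $T$. For $F\in\mathcal{F}$, let $E_F$ be the
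edge set of the subtree formed by the tree paths between vertices of $F$. Call $F$
\textbf{intact} as long as no edge of $E_F$ has been deleted; equivalently, as long as
$F$ lies in one component of the remaining forest.
\item
\textbf{Splitting: } While some forbidden set is intact, let $\phi(e)$ count the intact
sets $F$ with $e\in E_F$. Among tree edges with $\phi(e)>0$, delete one which minimizes
$\omega_T(e)/\phi(e)$.
\item
\textbf{Merging: } Give each component of the final forest its own color. No
forbidden set is intact, so this coloring is proper. Merge color classes in any way which
keeps it proper, and output the result.
\end{enumerate}

\subsection{Main theorem}

\begin{theorem} \label{t:main}
Let $b\geq 1$.
\begin{enumerate}
\item[(a)]
On any instance with $b$ forbidden sets, the set $D$ of deleted tree edges and the output
$\chi$ of the algorithm satisfy
\[
C_G(\chi)\leq\sum_{e\in D}\omega_T(e)\leq b\cdot\OPT.
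\]
\item[(b)]
For every $\varepsilon\in(0,1)$ there is a multicut instance with $b$ forbidden pairs,
whose Gomory-Hu tree $T$ is unique, such that
\[
C_T(\psi)\geq\frac{b}{1+\varepsilon}\,\OPT
\quad\text{and}\quad
C_G(\chi)\geq\frac{b}{1+\varepsilon}\,\OPT
\]
for every proper coloring $\psi$, and every possible output $\chi$ of the algorithm.
\end{enumerate}
\end{theorem}

\textbf{Remark: } The charging in part (a) is the usual one for greedy set cover, as in
\cite[Section 7.1]{dhpp}. The two comparisons between tree and graph are borrowed from
the analysis of Saran \& Vazirani's $k$-cut algorithm, as presented in
\cite[Section 4.2]{vaz}. Part (b) is proved in Section \ref{s:lower}.

\begin{proof}[Proof of (a)]
If the ends of a graph edge differ in color under $\chi$, then the tree path between them
contains some $e\in D$, and the graph edge is counted in $d(S_e)=\omega_T(e)$. This gives
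the first inequality.

For the second, fix an optimum coloring $\chi^*$. At any splitting step, pick an intact
set $F$. Since $\chi^*$ is not constant on $F$, some edge $e'=\{u,v\}\in E_F$ has
$\chi^*(u)\neq\chi^*(v)$. Applying (\ref{e:gh}) to the $\chi^*$-color class $S$ of $u$ gives
\[
\omega_T(e')\leq d(S)\leq\OPT.
\]
As $\phi(e')\geq 1$, the edge $e$ deleted at this step has $\omega_T(e)/\phi(e)\leq\OPT$.
Each forbidden set ceases to be intact exactly once, so the values $\phi(e)$, taken at the
moments of deletion, sum to $b$. Summing $\omega_T(e)\leq\phi(e)\,\OPT$ over all steps
completes the proof.
\end{proof}

\subsection{One forbidden set: exactness as a special case}
The next statement is the proposition of \cite[Section 6.3]{dhpp}. It is also the case
$k=2$ of the $(2-2/k)$-approximation for Steiner $k$-cut due to Chekuri, Guha \& Naor
\cite{cgn}.

\begin{corollary}
Suppose $\mathcal{F}=\{F\}$, and let $e$ be any lightest edge of $E_F$ in any Gomory-Hu
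tree $T$. The 2-coloring $\chi$ given by the components of $T-e$ is optimum, and has cost
$\omega_T(e)$.
\end{corollary}

\begin{proof}
One run of the algorithm deletes just $e$ and outputs $\chi$. By Theorem \ref{t:main}(a),
$\OPT\leq C_G(\chi)\leq\omega_T(e)\leq\OPT$.
\end{proof}

\section{Counterexample to any factor below $b$} \label{s:lower}

\subsection{Goal}
It is well known that a star-shaped Gomory-Hu tree can greatly overprice the cut around
its center. Hajiaghayi \cite[Section 2.1]{haj} points this out for the complete graph.
There, however, any vertex may serve as the center, whereas we need an instance on which
\emph{every} Gomory-Hu tree is bad. Rodado Amaris \cite[Theorem 9]{rod} uses a
computer-verified graph with a unique Gomory-Hu tree for a related purpose, in the minimum
3-cut problem. We force uniqueness by making the edges at one vertex slightly heavier than
the rest.

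\subsection{Construction}
Put $N:=b+2$. The vertex set is the disjoint union of a root $\{r\}$, a set $X$ of size
$b$, and a set $Y$ of size $N$; see Figure \ref{f:example}.
\begin{enumerate}
\item
\textbf{Edges: } Join each $y\in Y$ to each $x\in X$ with weight $1$, and to $r$ with
weight $1+\varepsilon$.
\item
\textbf{Forbidden sets: } Take the $b$ pairs $\{r,x\}$, for $x\in X$.
\end{enumerate}
Then $d(x)=N$ for $x\in X$, and $d(y)=b+1+\varepsilon<N$ for $y\in Y$.

\begin{figure}[ht]
\caption{\textbf{BIPARTITE COUNTEREXAMPLE: }
\textit{The graph for $b=2$ is on the left, with edges of weight $1+\varepsilon$ drawn
thick. Its only Gomory-Hu tree is on the right. In the graph, isolating $r$ separates all
the forbidden pairs at once. In the tree, each pair must be paid for separately.}}
\label{f:example}
\begin{center}
\begin{tikzpicture}[scale=1.15,
  v/.style={circle, draw, inner sep=1pt, minimum size=17pt, font=\footnotesize}]
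\node[v] (r) at (2.5,1.4) {$r$};
\node[v] (x1) at (1.8,-1.4) {$x_1$};
\node[v] (x2) at (3.2,-1.4) {$x_2$};
\foreach \j in {1,2,3,4}{
  \node[v] (y\j) at (\j,0) {$y_{\j}$};
  \draw[very thick] (r) -- (y\j);
  \draw (x1) -- (y\j);
  \draw (x2) -- (y\j);
}
\begin{scope}[xshift=5.5cm]
\node[v] (R) at (2.5,0) {$r$};
\node[v] (X1) at (1.8,-1.4) {$x_1$};
\node[v] (X2) at (3.2,-1.4) {$x_2$};
\foreach \j in {1,2,3,4}{
  \node[v] (Y\j) at (\j,1.4) {$y_{\j}$};
  \draw (R) -- (Y\j);
}
\draw (R) -- node[left] {\footnotesize $4$} (X1);
\draw (R) -- node[right] {\footnotesize $4$} (X2);
\node at (4.1,0.5) {\footnotesize $3+\varepsilon$ each};
\end{scope}
\end{tikzpicture}
\end{center}
\end{figure}

\subsection{Proof of Theorem \ref{t:main}(b)}
\begin{proof}
\textbf{Step I: the tree is a star. } We claim that
\begin{equation} \label{e:single}
d(S)>d(v)\quad\text{whenever } v\in S\subseteq X\cup Y \text{ and } |S|\geq 2.
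\end{equation}
If $S\subseteq Y$, then $d(S)=|S|\,d(v)>d(v)$. Otherwise $S$ meets $X$, and we count each
edge of the cut at its end in $Y$. A vertex $y\in S$ contributes at least $1+\varepsilon$,
through its edge to $r$. A vertex $y\notin S$ contributes $|S\cap X|\geq 1$. Some
contribution exceeds 1, because $S$ meets $Y$ or else $|S\cap X|\geq 2$. Hence
$d(S)>N\geq d(v)$, which proves (\ref{e:single}).

Root any Gomory-Hu tree $T$ at $r$. For $v\neq r$, let $S$ consist of $v$ and its
descendants. The edge from $v$ to its parent has weight $d(S)$, which is at most $d(v)$ by
(\ref{e:gh}). So $S=\{v\}$ by (\ref{e:single}). Thus $T$ is the star with center $r$, and
$\omega_T(\{r,x\})=N$ for each $x\in X$.

\textbf{Step II: the costs. } Giving $r$ one color and all other vertices a second color
is proper, so
\[
\OPT\leq(1+\varepsilon)N.
\]
Under any proper coloring $\psi$, each of the $b$ tree edges $\{r,x\}$ has ends of
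different colors, so $C_T(\psi)\geq bN$.

For $F=\{r,x\}$, the set $E_F$ is the single edge $\{r,x\}$. The algorithm therefore
deletes exactly these $b$ edges, leaving $\{r\}\cup Y$ as one color class. No merger may
add a vertex of $X$ to this class. Hence all $bN$ graph edges between $X$ and $Y$ are cut
in the output, and $C_G(\chi)\geq bN$.
\end{proof}

\subsection{No constant factor, without complexity assumptions}
The proposition of \cite[Section 6.4]{dhpp} assumes the Unique Games Conjecture and
$\mathbf{P}\neq\mathbf{NP}$. It rules out a constant $\alpha$ for which every optimum
multicut coloring $\psi$ has $C_T(\psi)\leq\alpha\,C_G(\psi)$ in some Gomory-Hu tree $T$.
Neither assumption is needed.

\begin{corollary}
For every $\alpha\geq 1$ there is a multicut instance on which
$C_T(\psi)>\alpha\,C_G(\psi)$ for every optimum coloring $\psi$ and every Gomory-Hu
tree $T$.
\end{corollary}

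\begin{proof}
Apply Theorem \ref{t:main}(b) with $\varepsilon=1/2$ and $b>3\alpha/2$, noting that
$C_G(\psi)=\OPT>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{cgn}
C. Chekuri, S. Guha \& J. Naor.
Approximating Steiner $k$-cuts.
\textit{Proceedings of ICALP 2003}, Springer, 2003.

\bibitem{dhpp}
R. W. R. Darling, D. G. Harris, D. R. Phulara \& J. A. Proos.
The combinatorial data fusion problem in conflicted-supervised learning.
arXiv:1809.08723, 2018.

\bibitem{die}
R. Diestel.
\textit{Graph Theory}, 5th edition. Springer, 2017.

\bibitem{gh}
R. E. Gomory \& T. C. Hu.
Multi-terminal network flows.
\textit{Journal of the Society for Industrial and Applied Mathematics} 9(4), 551--570, 1961.

\bibitem{haj}
M. Hajiaghayi.
One tree for all cuts: tight bounds and polynomial-time constructions.
arXiv:2612.47002.

\bibitem{kprt}
P. N. Klein, S. A. Plotkin, S. Rao \& \'E. Tardos.
Approximation algorithms for Steiner and directed multicuts.
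\textit{Journal of Algorithms} 22(2), 241--269, 1997.

\bibitem{kw}
S. Kratsch \& M. Wahlstr\"om.
Representative sets and irrelevant vertices: new tools for kernelization.
arXiv:1111.2195, 2011.

\bibitem{rod}
A. Rodado Amaris.
When is greedy exact for weighted minimum 3-cut?
arXiv:2610.34851, 2026.

\bibitem{sch}
A. Schrijver.
\textit{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{vaz}
V. V. Vazirani.
\textit{Approximation Algorithms}. Springer, 2001.

\end{thebibliography}

\end{document}
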